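# Range Sweep for Interval Estimation in Binary Quantification Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Median Sweep and Continuous Sweep estimate a class prevalence by computing the Adjusted Count at many thresholds and reporting the centre of these estimates. We ask what their spread means, and show that it carries a confidence statement whose level does not depend on the classifier. With known rates and an i.i.d. test set, the true prevalence has an exactly uniform rank among the estimates, after a small continuity correction. Their range, which we call Range Sweep, then has an explicit coverage probability. Our main result is that, for any classifier with a concave ROC curve, this probability remains a lower bound at every sample size when the number of positives is fixed. The proof extends Hoeffding's comparison of binomial tails from one threshold to arbitrarily many. With estimated rates, the bound holds asymptotically and uniformly over all such classifiers, however weak. In large samples, sweeping the central 85.5% of the scores gives a 95% confidence interval.

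## 1 Introduction

In quantification learning, a classifier is used to estimate how many observations of an unlabelled test set belong to each class. Consider a hospital that wants to know which share of its discharge letters report an adverse drug reaction. A classifier gives each letter a score, and the letters that score above a threshold are counted. The Adjusted Count corrects this count with the true and false positive rates at that threshold.

Every threshold gives a different Adjusted Count. Forman's Median Sweep [1] reports their median and is among the best binary quantifiers in a large comparison [2]. Kloos et al. [3] replaced the median by an integral mean and called the result Continuous Sweep. They derived its bias and variance for known rates, and they used the variance to choose the cutoff $p^\Delta$ that determines which thresholds enter the sweep.

Both quantifiers compute a whole curve of estimates and keep one number. This raises a question that appears not to have been studied: *how likely is the true prevalence to lie among the estimates of the sweep?* There is reason to expect that no useful answer exists. All estimates come from the same test set, they are strongly dependent, and their variances depend on the classifier.

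We show that there is an answer that does not involve the classifier. Suppose the hospital has 100 letters and knows the two rates. It computes the Adjusted Count at every threshold that leaves at least six letters on each side, and reports the smallest and largest value. For a random sample of letters, this interval misses the prevalence with probability 0.045. If the 100 letters contain a fixed number of positives and the ROC curve is concave, it misses their actual share with probability at most 0.045.

The first statement follows from classical fluctuation theory. The second concerns the model of Kloos et al., in which the test scores are not identically distributed, and it requires a new inequality. We also prove a large-sample version for rates that are estimated from training data.

Existing intervals for a prevalence use a normal approximation [4], the bootstrap, which Tasche [5] applied to Median Sweep among others, or union bounds over the entries of one confusion matrix [6, 7]. Range Sweep needs no variance estimate and no resampling, and with known rates its level is exact for i.i.d. data. We do not claim that it is the shortest interval.

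Section 2 fixes the notation and reviews earlier results. Section 3 constructs Range Sweep and derives its coverage. Section 4 evaluates the formulas, and Section 5 discusses what remains open.

## 2 Previous Work in Sweep Quantifiers and Empirical Processes

We treat the classifier as fixed. Let $F^+(\theta)$ and $F^-(\theta)$ be the probabilities that a positive and a negative observation have a score of at least $\theta$. We assume throughout that these true and false positive rates are continuous, and we write

$$D=F^+-F^-,\qquad G_a=aF^++(1-a)F^-=F^-+aD\qquad(0\le a\le1).$$

The test set consists of $n$ independent observations. Observation $j$ is positive with probability $a_j$, so its score has upper tail $G_{a_j}$. The prevalence is $\alpha=\frac1n\sum_ja_j$. Two cases matter most:

- In the *random design*, every $a_j$ equals $\alpha$, and the scores are i.i.d.
- In the *fixed design*, every $a_j$ is 0 or 1, and $\alpha$ is the actual share of positives. This is the model of [3].

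Classify and Count, $\hat\alpha_{\rm CC}(\theta)$, is the fraction of test scores that are at least $\theta$. With known rates, the Adjusted Count is

$$\hat\alpha_{\rm AC}(\theta)=\frac{\hat\alpha_{\rm CC}(\theta)-F^-(\theta)}{D(\theta)}=\alpha+\frac{\hat\alpha_{\rm CC}(\theta)-G_\alpha(\theta)}{D(\theta)}.\tag{1}$$

Median Sweep is the median of (1) over the test scores at which $D>p^\Delta=\frac14$. Continuous Sweep is the mean of (1) over the interval $[\theta_{\rm l},\theta_{\rm r}]$ on which $D\ge p^\Delta$. Whenever we use (1), we assume that $D>0$ wherever $0<G_\alpha<1$.

By (1), the *sign* of the error does not involve $D$. In the random design, it is the sign of a uniform empirical process, about which much is known. Sparre Andersen [8] showed that an exchangeable bridge without ties has a uniformly distributed number of positive partial sums. A similar law underlies Galton's rank test, from which Bickel and Hodges [9] derived a location estimator. The probability that an empirical distribution function stays below a line over an interval was studied by Rényi [10] in the limit and by Eicker [11] for finite samples. We use two standard tools from this area.

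**Ballot theorem** [12]. If $\nu_1,\dots,\nu_j$ are exchangeable non-negative integers with sum $Y$, then $P(\nu_1+\dots+\nu_i<i\text{ for all }i\le j\mid Y)=(1-Y/j)_+$.

**Arcsine law.** For a Brownian bridge $B$ and $0<u<v<1$,

$$P(B<0\text{ on }[u,v])=P(B\le0\text{ on }[u,v])=\frac1\pi\arcsin\sqrt{\frac{u(1-v)}{v(1-u)}}.\tag{2}$$

This is Lévy's law for the zeros of Brownian motion after the time change $t\mapsto t/(1-t)$.

None of these results applies to the fixed design. There, the closest result is due to Hoeffding [13]. If $N$ is a sum of $n$ independent Bernoulli variables with $E[N]=\mu$, and $b\le\mu-1$ is an integer, then $P(N\le b)$ is largest when $N$ is binomial. Mattner and Tasto [14] worked out the consequences for confidence intervals. Hoeffding's inequality handles one threshold. Its companion for convex functions has a multivariate version (see the survey [15]), but the indicator that a whole curve stays below a boundary is not convex. Gaussian vectors can be compared on such events as follows.

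**Slepian's inequality** [16]. If $X$ and $Y$ are centred Gaussian vectors with equal variances and $\operatorname{Cov}(X_i,X_k)\le\operatorname{Cov}(Y_i,Y_k)$ for all $i,k$, then $P(X\le0)\le P(Y\le0)$.

Theorem 2 below is a finite-sample inequality of this kind, with Hoeffding's inequality as its one-dimensional case.

## 3 Range Sweep

Section 3.1 constructs the interval, and Section 3.2 compares the test set designs. Section 3.3 derives the coverage for known rates, and Section 3.4 treats estimated rates.

### 3.1 Constructing the Range Sweep interval from Median Sweep

Let $s_1>\dots>s_n$ be the ordered test scores. Median Sweep evaluates (1) at these scores, where $\hat\alpha_{\rm CC}(s_i)=i/n$. For the moment, we drop the cutoff and replace $i/n$ by $i/(n+1)$:

$$\tilde\alpha_i=\frac{i/(n+1)-F^-(s_i)}{D(s_i)},\qquad i=1,\dots,n.$$

**Theorem 1.** *In the random design, the number of estimates $\tilde\alpha_i$ below $\alpha$ is uniformly distributed on $\{0,\dots,n\}$.*

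*Proof.* We use the cyclic argument for Sparre Andersen's law. The values $G_\alpha(s_i)$ are uniform order statistics, and $\tilde\alpha_i<\alpha$ exactly when $V_i=G_\alpha(s_i)-i/(n+1)$ is positive. Put $V_0=0$ and read indices modulo $n+1$. The $n+1$ uniform spacings are exchangeable, so $(V_{i+r}-V_r)_i$ has the same distribution for every $r$. The values $V_0,\dots,V_n$ are almost surely distinct. Hence, as $r$ runs from 0 to $n$, the number of values that exceed $V_r$ equals each of $0,\dots,n$ once. ∎

The estimates are therefore *typical values* in the sense of Hartigan [17]. For odd $n$, their median is exactly median-unbiased. For $r\le n/2$, the interval from the $r$th smallest to the $r$th largest estimate misses $\alpha$ with probability $2r/(n+1)$.

The estimates at extreme thresholds are very variable, which is why both sweep quantifiers discard them. We do the same. For a set $W$ of thresholds, the *Range Sweep* interval $I(W)$ is the smallest interval that contains $\{\hat\alpha_{\rm AC}(\theta):\theta\in W\}$. We consider the window $[\theta_{\rm l},\theta_{\rm r}]$ of Continuous Sweep, and the window

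$$W_k=\{\theta:\ k\le n\hat\alpha_{\rm CC}(\theta)\le n-k\},\qquad1\le k\le n/2,$$

which leaves at least $k$ test scores on each side.

### 3.2 The random design is least favourable

Fixing the number of positives reduces the variance at each threshold. However, the coverage of a range depends on how the thresholds move together, and fixing the number of positives can make it worse. We exclude this by a condition on the classifier.

**Condition M.** For all $\theta\ge\theta'$,

$$F^+(\theta)F^-(\theta')\ge F^+(\theta')F^-(\theta),$$

$$(1-F^+(\theta))(1-F^-(\theta'))\ge(1-F^+(\theta'))(1-F^-(\theta)).$$

In words, raising the threshold never lowers the precision and never raises the negative predictive value. Every concave ROC curve satisfies Condition M, because its chords to $(0,0)$ and to $(1,1)$ have monotone slopes. In particular, it holds for calibrated scores.

Letting $\theta'\to-\infty$ shows that $D\ge0$. Moreover, for every $a$ and all $\theta\ge\theta'$,

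$$D(\theta)G_a(\theta')\ge D(\theta')G_a(\theta),\qquad D(\theta')(1-G_a(\theta))\ge D(\theta)(1-G_a(\theta')).\tag{3}$$

Indeed, in each inequality the difference between the two sides does not depend on $a$, and for $a=0$ the inequalities are Condition M.

We also need two facts about Bernoulli trials. They are forms of results by Efron [18] and by Darroch and Samuels (see [15]), and we include their short proofs.

**Lemma 1.** *Let the random set $S$ contain each element $j$ of a finite set $\mathcal J$ independently with probability $p_j\in(0,1)$. Let $1\le b\le|\mathcal J|$ and write $\pi_r=P(|S|=r)$.*

1. *There is a random pair $(S',J)$ with $J\notin S'$ such that $S'$ is distributed as $S$ given $|S|=b-1$, and $S'\cup\{J\}$ is distributed as $S$ given $|S|=b$.*
2. *If $b\le\sum_jp_j+\min_jp_j$, then $\pi_{b-1}\le\pi_b$.*

*Proof.* We prove the first part by induction on $|\mathcal J|$, the case $|\mathcal J|=1$ being trivial. Fix $j$ and put $q_r=P(|S\setminus\{j\}|=r)$. This sequence is a convolution of Bernoulli distributions and hence log-concave. Therefore

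$$P(j\in S\mid|S|=r)=\frac{p_jq_{r-1}}{p_jq_{r-1}+(1-p_j)q_r}$$

is non-decreasing in $r$. We can thus draw the membership of $j$ so that it belongs to the larger set whenever it belongs to the smaller one. If it belongs to both or to neither, we apply the induction hypothesis to the other elements. If it belongs to the larger set only, the two remainders have the same distribution, and we take them equal.

For the second part, note that

$$(1-p_j)P(j\in S,|S|=b)=p_jP(j\notin S,|S|=b-1).$$

Sum over $j$ and write $p(A)=\sum_{j\in A}p_j$. By the first part,

$$\pi_b\,E[b-p_J-p(S')]=\pi_{b-1}\,E[p(\mathcal J)-p(S')].$$

The expectation on the left is positive. It is at most the one on the right, because $b-p_J\le p(\mathcal J)$. ∎

A function $\varphi$ on $\{0,1\}^K$ is *supermodular* if its increment in any coordinate is a non-decreasing function of the other coordinates. Examples are the product of the coordinates and any convex function of their sum.

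**Theorem 2.** *Assume Condition M. Let $\tau_1>\dots>\tau_K$ be thresholds, let $N_k=n\hat\alpha_{\rm CC}(\tau_k)$, and let $b_k\le nG_\alpha(\tau_k)-1$ be integers. If $\varphi$ is non-decreasing and supermodular, then*

$$E\big[\varphi\big(\mathbb I\{N_1\le b_1\},\dots,\mathbb I\{N_K\le b_K\}\big)\big]\tag{4}$$

*is largest in the random design, among all $(a_1,\dots,a_n)$ with mean $\alpha$. The same holds for the indicators $\mathbb I\{N_k\ge b_k\}$ with integers $b_k\ge nG_\alpha(\tau_k)+1$.*

*Proof.* Negating the scores and exchanging the classes preserves Condition M and turns the second statement into the first. For the first, there is nothing to prove if $\alpha\in\{0,1\}$. Otherwise, by continuity, we may assume that every $a_j$ lies in $(0,1)$.

*Step 1: reduction to two observations.* Suppose the $a_j$ are not all equal, and number them so that $a_1$ is the largest and $a_2$ the smallest. Move these two towards each other, keeping their sum fixed, until one of them equals $\alpha$. At most $n-1$ such moves lead to the random design. It therefore suffices to show that one move does not decrease (4).

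The thresholds divide the scores into cells $1,\dots,K+1$, where a score lies in a cell $c\le k$ exactly when it is at least $\tau_k$. A score in cell $c$ adds the vector $e^c=(\mathbb I\{c\le k\})_{k=1}^K$ to the counts. Put

$$D_k=D(\tau_k),\qquad D_0=D_{K+1}=0,\qquad h_c=D_c-D_{c-1}.$$

The probability that observation $j$ lies in cell $c$ is an affine function of $a_j$ with slope $h_c$.

Write the random variable in (4) as $g(N)$, and let $R$ be the vector of counts of observations $3,\dots,n$. Then (4) has the form $Q''+Q'(a_1+a_2)+Qa_1a_2$, where the coefficients do not depend on $a_1$ and $a_2$, and

$$Q=\sum_{c,c'}h_ch_{c'}\,E[g(R+e^c+e^{c'})].$$

The move increases $a_1a_2$, so we have to show that $Q\ge0$.

*Step 2: one threshold at a time.* The vectors $e^k$ and $e^{k+1}$ differ only in coordinate $k$. Hence, for every integer vector $M$,

$$g(M+e^{k+1})-g(M+e^k)=\mathbb I\{M_k=b_k\}\,\psi_k(M).$$

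Here $\psi_k(M)$ is the increment of $\varphi$ in coordinate $k$, with the other indicators evaluated at $M+e^{k+1}$. By the assumptions on $\varphi$, the function $\psi_k$ is non-negative and non-increasing. Summation by parts in $c'$ gives

$$Q=-\sum_{k=1}^KD_kQ_k,\qquad Q_k=\sum_ch_c\,E\big[\mathbb I\{R_k+e^c_k=b_k\}\,\psi_k(R+e^c)\big].$$

Fix $k$ with $D_k>0$. It remains to show that $Q_k\le0$. Put $b=b_k$ and $w(c)=\psi_k(R+e^c)$. For each value of $R$, the function $w$ is non-negative and non-decreasing in $c$, and

$$Q_k=E\Big[\mathbb I\{R_k=b-1\}\sum_{c\le k}h_cw(c)\Big]+E\Big[\mathbb I\{R_k=b\}\sum_{c>k}h_cw(c)\Big].\tag{5}$$

*Step 3: replacing the signed weights by an extra observation.* Take any $a\in(0,1)$ and write $G_i=G_a(\tau_i)$. Since $D_k>0$, we have $0<G_k<1$. Let $C$ be the cell of an extra, independent score with upper tail $G_a$. By (3),

$$D_i\ge D_k\frac{G_i}{G_k}\quad(i<k),\qquad D_i\ge D_k\frac{1-G_i}{1-G_k}\quad(i>k).$$

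Summation by parts therefore gives, for fixed $R$,

$$\sum_{c\le k}h_cw(c)=D_kw(k)-\sum_{i=1}^{k-1}D_i\big(w(i+1)-w(i)\big)\le D_k\,E[w(C)\mid C\le k],\tag{6}$$

$$\sum_{c>k}h_cw(c)=-D_kw(k+1)-\sum_{i=k+1}^KD_i\big(w(i+1)-w(i)\big)\le-D_k\,E[w(C)\mid C>k].\tag{7}$$

If $b\le0$, the first term of (5) vanishes and (7) gives $Q_k\le0$. From now on, let $b\ge1$.

*Step 4: matching the two terms.* Let $p_j=G_{a_j}(\tau_k)\in(0,1)$. Let $S$ be the set of observations in $\mathcal J=\{3,\dots,n\}$ whose score is at least $\tau_k$, so that $R_k=|S|$. The assumption $b\le\sum_{j=1}^np_j-1$ gives $b\le n-2$. Since $p_2$ is the smallest of the $p_j$, it also gives

$$b\le\sum_{j\in\mathcal J}p_j+p_2\le\sum_{j\in\mathcal J}p_j+\min_{j\in\mathcal J}p_j.$$

Both parts of Lemma 1 thus apply.

For $A\subset\mathcal J$ and $j\in\mathcal J\setminus A$, consider the following $n-1$ independent scores:

- for each $i\in A\cup\{j\}$, a score from $G_{a_i}$ conditioned to be at least $\tau_k$;
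- for each $i\in\mathcal J\setminus A$, a score from $G_{a_i}$ conditioned to be below $\tau_k$.

The index $j$ is used twice, once on each side of $\tau_k$. Let $\Psi(A,j)\ge0$ be the expected value of $\psi_k$ at the counts of these scores.

This collection arises in two ways. We can condition on $S=A$ and add a score from $G_{a_j}$ above $\tau_k$. We can also condition on $S=A\cup\{j\}$ and add a score from $G_{a_j}$ below $\tau_k$. Hence (6) and (7), with $a=a_j$, give

$$E\Big[\sum_{c\le k}h_cw(c)\,\Big|\,S=A\Big]\le D_k\Psi(A,j),$$

$$E\Big[\sum_{c>k}h_cw(c)\,\Big|\,S=A\cup\{j\}\Big]\le-D_k\Psi(A,j).$$

Average both inequalities over the pair $(A,j)=(S',J)$ of Lemma 1 and substitute them in (5). The result is

$$Q_k\le D_k\,(\pi_{b-1}-\pi_b)\,E[\Psi(S',J)]\le0.\qquad∎$$

Condition M cannot be weakened to $F^+\ge F^-$. Take one positive and two negative observations. Let $(F^+,F^-)$ equal $(\frac13,\frac13)$ at $\tau_1$ and $(1,\frac12)$ at $\tau_2$, so that the expected counts are 1 and 2. The event $\{N_1\le0,N_2\le1\}$ has probability $\frac16$ in the fixed design, but only $\frac4{27}$ in the random design.

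### 3.3 The coverage of Range Sweep

For $1\le k\le\ell\le n-1$, and with $0^0=1$, define

$$\gamma_n(k,\ell)=\frac{n!}{n^n}\sum_{r=0}^{k-1}\frac{n-\ell}{n-r}\cdot\frac{r^r}{r!}\cdot\frac{(\ell-r)^{\ell-r}}{(\ell-r)!}\cdot\frac{(n-\ell)^{n-\ell}}{(n-\ell)!}.\tag{8}$$

**Theorem 3.** *Assume that the rates are known and satisfy Condition M. The following holds for every design and every $n$.*

1. *For $1\le k\le n/2$,*
$$P\big(\alpha\notin I(W_k)\big)\le2\gamma_n(k,n-k).$$
*In the random design, equality holds, even without Condition M.*

2. *Let $u=G_\alpha(\theta_{\rm r})$ and $v=G_\alpha(\theta_{\rm l})$ satisfy $0<u<v<1$, and suppose that $k=\lceil nu\rceil\le\ell=\lfloor nv\rfloor$. Then*
$$P\big(\alpha\notin I([\theta_{\rm l},\theta_{\rm r}])\big)\le\gamma_n(k,\ell)+\gamma_n(n-\ell,n-k).$$
*For fixed $u$ and $v$, this bound tends to $\frac2\pi\arcsin\sqrt{\frac{u(1-v)}{v(1-u)}}$ as $n\to\infty$.*

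*Proof.* In the first part, put $\ell=n-k$. Choose thresholds $\tau_i$ with $G_\alpha(\tau_i)=i/n$ for $1\le i<n$. In the second part, choose $\tau_k,\dots,\tau_\ell$ inside $[\theta_{\rm l},\theta_{\rm r}]$. With $N_i=n\hat\alpha_{\rm CC}(\tau_i)$ and $N_0=0$, define the disjoint events

$$E^-=\{N_i\le i-1\text{ for }k\le i\le\ell\},\qquad E^+=\{N_i\ge i+1\text{ for }k\le i\le\ell\}.$$

The interval misses $\alpha$ exactly when all estimates lie strictly on one side of $\alpha$. In the second part, (1) shows that this implies $E^-\cup E^+$.

In the first part, $W_k$ is the union of the intervals $(s_{i+1},s_i]$ for $k\le i\le\ell$, and $\hat\alpha_{\rm CC}=i/n$ on the $i$th of them. Up to null events, the estimates on this interval all lie below $\alpha$ exactly when $G_\alpha(s_i)>i/n$, that is, when $N_i\le i-1$. They all lie above $\alpha$ exactly when $G_\alpha(s_{i+1})<i/n$, that is, when $N_i\ge i+1$. The probability of a miss is therefore equal to $P(E^-)+P(E^+)$.

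By Theorem 2, with $\varphi$ the product of its arguments, both probabilities are largest in the random design. We compute them there. This is a classical type of calculation [11, 12], which we include to obtain the single sum (8).

On $E^-$, let $r<k$ be the last index with $N_r\ge r$. Then $N_r\le N_{r+1}\le r$, so $N_r=r$. Thus $E^-$ is the disjoint union over $r<k$ of the events

$$\{N_r=r,\ N_i<i\text{ for }r<i\le\ell\}.$$

Put $j=\ell-r$ and $p=j/(n-r)$. Given $N_r=r$, the later increments of $N$ are exchangeable, and $Y=N_\ell-r$ is binomial with parameters $n-r$ and $p$. By the ballot theorem, the conditional probability of the event above is $E[(1-Y/j)_+]$. The binomial probabilities satisfy

$$(j-y)P(Y=y)=(1-p)\big[(y+1)P(Y=y+1)-yP(Y=y)\big].$$

Summing over $y<j$ gives $E[(1-Y/j)_+]=(1-p)P(Y=j)$. Consequently,

$$P(E^-)=\sum_{r=0}^{k-1}\frac{n-\ell}{n-r}P(N_r=r,N_\ell=\ell)=\gamma_n(k,\ell).$$

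Reversing the order of the cells gives $P(E^+)=\gamma_n(n-\ell,n-k)$. The limit follows from Donsker's theorem and (2). ∎

The second part gives the cutoff $p^\Delta$ a new interpretation. Through $u$ and $v$, it sets the confidence level of the curve that Continuous Sweep averages. The window $W_k$ is more convenient in practice, because its level does not involve $\alpha$.

The interval shrinks at the parametric rate. Applying (3) at a maximiser of $D$ gives $D\ge D_{\max}\min(G_\alpha,1-G_\alpha)$. The numerator of the error in (1) is $O_P(n^{-1/2})$ uniformly in $\theta$. Hence, if $k/n$ tends to a positive limit, the length of $I(W_k)$ is $O_P(n^{-1/2}/D_{\max})$.

### 3.4 Estimated true and false positive rates

Now let $\hat F^+$ and $\hat F^-$ be the empirical rates of independent samples of $m^+$ positive and $m^-$ negative scores. These samples are independent of the test set and were not used to fit the classifier. Write $\hat G_a=a\hat F^++(1-a)\hat F^-$.

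The only change needed is the position of the window. For a candidate prevalence $a$, define

$$c(a)=\frac1n+\frac{a^2}{m^+}+\frac{(1-a)^2}{m^-},\qquad\beta(a)=\frac1{c(a)}\Big(\frac an+\frac{a^2}{m^+}\Big).$$

For fixed $u\in(0,\frac12)$, let

$$\hat W(a)=\{\theta:\ u\le\hat G_{\beta(a)}(\theta)\le1-u\}.$$

We reject $a$ if $\hat\alpha_{\rm CC}-\hat G_a$ is strictly positive on all of $\hat W(a)$, or strictly negative on all of it. Let $\hat I_u$ be the set of $a\in[0,1]$ that are not rejected. If $\hat F^+>\hat F^-$ on the window, we thus keep $a$ exactly when it lies in the range of the Adjusted Count estimates over $\hat W(a)$. For a training set much larger than the test set, $\beta(a)$ is close to $a$.

**Theorem 4.** *Let $\min(n,m^+,m^-)\to\infty$. The design, the prevalence and the rates may vary arbitrarily along the sequence, as long as Condition M holds. Then*

$$\limsup P(\alpha\notin\hat I_u)\le\frac2\pi\arcsin\frac u{1-u}.\tag{9}$$

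*Proof.* Pass to a subsequence along which the probability tends to its upper limit. Write $c=c(\alpha)$, $\beta=\beta(\alpha)$ and $T=(\hat\alpha_{\rm CC}-\hat G_\alpha)/\sqrt c$. The process $T$ has mean zero.

Let $Z$ be a random variable with mass $1/(n^2c)$ at each $a_j$, mass $\alpha^2/(m^+c)$ at 1 and mass $(1-\alpha)^2/(m^-c)$ at 0. Its mean is $\beta$. Adding the covariances of the three samples gives, for $\theta\ge\theta'$,

$$\begin{aligned}\operatorname{Cov}(T(\theta),T(\theta'))&=E\big[G_Z(\theta)(1-G_Z(\theta'))\big]\\&=G_\beta(\theta)(1-G_\beta(\theta'))-\operatorname{Var}(Z)D(\theta)D(\theta').\end{aligned}\tag{10}$$

Fix $K$ and let $t_1<\dots<t_K$ divide $[u,1-u]$ into $K+1$ equal parts. Choose $\tau_k$ with $G_\beta(\tau_k)=t_k$. By Chebyshev's inequality, all $\tau_k$ lie in $\hat W(\alpha)$ with probability tending to one.

Along a further subsequence, the bounded numbers $\sqrt{\operatorname{Var}(Z)}\,D(\tau_k)$ converge to limits $d_k\ge0$. Each observation enters $T$ with a weight of at most $\min(n,m^+,m^-)^{-1/2}$. By (10) and Lindeberg's theorem, $(T(\tau_k))_k$ therefore converges to a centred Gaussian vector $X$ with

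$$\operatorname{Cov}(X_i,X_k)=\Sigma_{ik}-d_id_k,\qquad\Sigma_{ik}=t_i(1-t_k)\quad(i\le k).$$

By the portmanteau theorem and symmetry, the left side of (9) is at most $2P(X\le0)$.

For $i<k$, the inequalities (3) with $a=\beta$ give $d_i/t_i\ge d_k/t_k$ and $d_k/(1-t_k)\ge d_i/(1-t_i)$. It follows that

$$\frac{d_id_k}{\Sigma_{ik}}\ge\max\Big(\frac{d_i^2}{\Sigma_{ii}},\frac{d_k^2}{\Sigma_{kk}}\Big).$$

Put $\lambda_k=1-d_k^2/\Sigma_{kk}=\operatorname{Var}(X_k)/\Sigma_{kk}\ge0$. Then

$$\operatorname{Cov}(X_i,X_k)\le\Sigma_{ik}\min(\lambda_i,\lambda_k)\le\Sigma_{ik}\sqrt{\lambda_i\lambda_k}.$$

So $Y_k=\sqrt{\lambda_k}\,B(t_k)$, with $B$ a Brownian bridge, has the same variances as $X$ and covariances that are at least as large. Slepian's inequality gives $P(X\le0)\le P(Y\le0)$.

At most one $\lambda_k$ is zero. Otherwise, two variables with variance zero would have covariance $\Sigma_{ik}-\sqrt{\Sigma_{ii}\Sigma_{kk}}<0$. Hence

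$$P(X\le0)\le P\big(B(t_k)>0\text{ for at most one }k\big).$$

By continuity of $B$, the right side tends to $P(B\le0\text{ on }[u,1-u])$ as $K\to\infty$. Equation (2) completes the proof. ∎

The theorem needs no lower bound on $F^+-F^-$ and no relation between the sample sizes, and it allows prevalences at or near 0 and 1. The constant cannot be lowered. For $F^+=F^-$, Donsker's theorem shows that $T$ converges to a Brownian bridge on the scale $G_\beta$, and equality holds in (9).

## 4 Numerical Study

### Outline and design

We evaluate the formulas of Section 3; no simulation is involved. For a large-sample error probability $\varepsilon$, Theorems 3 and 4 prescribe leaving out a fraction

$$u=\frac{\sin(\pi\varepsilon/2)}{1+\sin(\pi\varepsilon/2)}$$

on each side. To express this as a cutoff $p^\Delta$, we take an example of Kloos et al. [3] in which the positive scores are $N(1,1)$, the negative scores are $N(0,1)$ and $\alpha=\frac12$. Its ROC curve is concave.

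### Results

**Table 1.** Large-sample levels of Range Sweep, rounded. Only the last column depends on the example.

| Level | Fraction $u$ left out on each side | Cutoff $p^\Delta$ |
|---|---|---|
| 84% | 0.197 | 0.25 |
| 90% | 0.135 | 0.19 |
| 95% | 0.073 | 0.11 |
| 99% | 0.015 | 0.03 |

In this example, the curve obtained with Forman's cutoff of $\frac14$ is already an 84% confidence interval. The large-sample rule is also a reasonable guide for small test sets. For $n=100$, equation (8) gives $2\gamma_{100}(6,94)\approx0.045$ and $2\gamma_{100}(7,93)\approx0.053$.

## 5 Discussion

We asked how likely the true prevalence is to lie among the estimates of a sweep. In the random design, its rank is uniform (Theorem 1). Under Condition M, that design is the least favourable one for the range (Theorem 2). This gives Range Sweep a finite-sample guarantee in the model of Continuous Sweep (Theorem 3). The same level holds asymptotically and uniformly with estimated rates (Theorem 4).

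We see three directions for further work. First, the guarantee for estimated rates is not a finite-sample one. Its proof also uses the covariance of the empirical rates, so it does not cover the fitted parametric rates of [3].

Second, Theorem 2 does not give the exact level for the quantile intervals of Theorem 1, because the indicator that a count exceeds a value is in general not supermodular. We do not know whether these intervals keep their level in the fixed design under Condition M.

Third, we have not optimised the length. Theorem 2 allows any boundary that lies at least one count below the mean. It therefore covers many more intervals than the plain range, from binomial intervals at one threshold to ranges over a wide window, and the best choice among them is open.

In conclusion, the estimates that Median Sweep and Continuous Sweep already compute also measure the uncertainty of the result, at a confidence level set by the width of the sweep.
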